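# Learning in Stackelberg Mean Field Games: A Short Non-Asymptotic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit AC-SMFG, the single-loop actor-critic method of Zeng et al. (2025) for Stackelberg mean field games. Their main theorem gives the rate $\widetilde{\mathcal O}(k^{-1/2})$ for the leader's squared gradient norm under a gradient alignment condition. Its proof derives a stochastic recursion for each variable, balances the recursions through more than twenty step size inequalities, and is written out only for independent samples. We give a short proof that treats the algorithm as a single recursion. All coupling is handled by one deterministic triangular inequality, and all randomness by one scalar Poisson equation. The proof covers Markovian samples, needs a single ratio condition on the step sizes, and gives $\mathcal O(k^{-1/2})$ with no logarithmic factor. We also correct three slips in the published pseudocode, and show that the theorem is false if the pseudocode is read literally.

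## 1 Introduction

In a Stackelberg mean field game (SMFG), a leader commits to a policy, and an infinite population of identical followers settles into an equilibrium in response. The leader wants to maximize its reward at that equilibrium. Zeng et al. (2025) proposed to learn such a policy by updating the leader, the mean field, a representative follower, and two critics simultaneously.

The method is hard to analyze because each variable chases a target that the others keep moving. The existing proof tracks this motion along the random iterates, separately for each variable. That takes four propositions and seven lemmas, three of which bound stochastic cross terms. We show that no recursion for an individual variable is needed.

### 1.1 Main Contributions

We keep the Lyapunov function of Zeng et al. (2025), but regard it as one fixed smooth function of the joint iterate. The proof then has two independent parts.

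The first part is deterministic. Order the variables as leader, mean field, follower, critics. Each term of the Lyapunov function depends only on its own and earlier variables. Each mean update differs from an ideal descent direction only by the errors of later variables. Consequently, the update of a variable gains a multiple of its own squared error and loses only a multiple of the later squared errors. Step size constants that grow geometrically along the order absorb these losses.

The second part uses nothing about the Lyapunov function beyond boundedness and smoothness. One Taylor expansion and one Poisson equation turn the deterministic inequality into a rate under Markovian sampling.

No lemma of Zeng et al. (2025) and no convergence theorem for stochastic approximation is invoked. The only result that the proof quotes is the Bellman optimality theorem for entropy-regularized Markov decision processes, stated in Appendix A.

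### 1.2 Related Literature

(i) *Stackelberg mean field games*: The closest work is Zeng et al. (2025), and we know of no other proof of their theorem. Zeng et al. (2026) use a related residual decomposition for bi-level reinforcement learning. For mean field games without a leader, Zhang et al. (2025) treat the policy and the population as one parameter.

(ii) *Coupled recursions*: Shen and Chen (2022) obtain the rate $k^{-1/2}$ for several sequences with proportional step sizes by exploiting smoothness of the targets. They assume one-point strong monotonicity of every auxiliary update, which is not available for the softmax follower. Olshevsky and Gharesifard (2022) treat actor-critic by a small gain argument. Adding the Lyapunov functions of slow and fast subsystems is classical in singular perturbation theory (Saberi and Khalil, 1984), and Gupta et al. (2019) use it for linear two-time-scale learning. Our Proposition 1 applies this idea with four levels.

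(iii) *Markovian noise*: Correcting a Lyapunov function by the solution of a Poisson equation is standard (Benveniste et al., 1990; Kushner and Yin, 2003). Our Proposition 2 is a bounded variant of the analysis of Karimi et al. (2019).

The tools are therefore known. Our contribution is the reduction of the SMFG theorem to them.

## 2 Stackelberg Mean Field Game: Formulation

We use the model of Zeng et al. (2025). The state space $\mathcal S$, the follower's action space $\mathcal A$, and the leader's action space $\mathcal B$ are finite. Under a mean field $\mu$ in the simplex $\Delta_{\mathcal S}$, the transition kernel is $\mathcal P^\mu(s'\mid s,a,b)$ and the rewards are $r_f(s,a,b,\mu),\,r_l(s,b,\mu)\in[0,1]$. The discount factor is $\gamma\in(0,1)$ and the initial distribution is $\rho$.

A follower's policy $\pi$, a leader's policy $\phi$, and a mean field $\mu$ induce a row-stochastic matrix $P=P^{\pi,\phi,\mu}$ on $\mathcal S$. Its stationary distribution is $\nu=\nu^{\pi,\phi,\mu}$. Its discounted occupancy measure $d$ is the solution of
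$$d^\top=(1-\gamma)\rho^\top+\gamma d^\top P.\tag{1}$$

**Followers' Interaction.** Fix a regularization weight $\tau>0$, and let $E(\pi,s)=-\sum_a\pi(a\mid s)\log\pi(a\mid s)$. The follower's value function and objective are
$$V_f^{\pi,\phi,\mu}(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r_f(s_k,a_k,b_k,\mu)+\tau E(\pi,s_k)\big)\,\Big|\,s_0=s\Big],\qquad J_f(\pi,\phi,\mu)=\rho^\top V_f^{\pi,\phi,\mu}.$$
The best response $\pi^\star(\phi,\mu)$ maximizes $J_f(\cdot,\phi,\mu)$. The equilibrium mean field $\mu^\star(\phi)$ is the fixed point of $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$.

**Leader's Interaction and Game Objective.** The leader's value function $V_l^{\phi,\mu}$ is the expected discounted sum of $r_l$, and $J_l(\phi,\mu)=\rho^\top V_l^{\phi,\mu}$. It is part of the model that the followers affect these quantities only through $\mu$, so they do not depend on $\pi$. The Stackelberg objective is
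$$\Phi(\phi)=J_l(\phi,\mu^\star(\phi)).$$

## 3 Algorithm

The policies $\phi_\omega$ and $\pi_\theta$ are tabular softmax policies. The leader's table may be indexed by the whole state or by the leader's own component of it. We write $\mathbf 1_s$ for the unit vector at $s$, and $\Pi_{B_V}$ for entrywise projection onto $[0,B_V]$, where
$$B_V=\frac{1+\tau\log|\mathcal A|}{1-\gamma}.$$

**Algorithm 1 (AC-SMFG).** Initialize $\omega_0$, $\theta_0$, a mean field $\mu_0\in\Delta_{\mathcal S}$, critics $v_{l,0},v_{f,0}\in[0,B_V]^{\mathcal S}$, and states $s_0,\bar s_0\sim\rho$. For $k=0,1,2,\dots$:

1. *Sample path 1.* Draw $a_k\sim\pi_{\theta_k}(\cdot\mid s_k)$, $b_k\sim\phi_{\omega_k}(\cdot\mid s_k)$, and $s_k'\sim\mathcal P^{\mu_k}(\cdot\mid s_k,a_k,b_k)$. With probability $\gamma$ set $s_{k+1}=s_k'$. Otherwise draw $s_{k+1}\sim\rho$.
2. *Sample path 2.* Independently draw $\bar s_{k+1}\sim P^{\pi_{\theta_k},\phi_{\omega_k},\mu_k}(\cdot\mid\bar s_k)$.
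3. *Temporal differences.* Compute
$$\begin{aligned}\mathrm{td}_l&=r_l(s_k,b_k,\mu_k)+\gamma v_{l,k}(s_k')-v_{l,k}(s_k),\\ \mathrm{td}_f&=r_f(s_k,a_k,b_k,\mu_k)+\gamma v_{f,k}(s_k')-v_{f,k}(s_k).\end{aligned}$$
4. *Updates.* Set
$$\begin{aligned}
\omega_{k+1}&=\omega_k+\zeta_k\,\mathrm{td}_l\,\nabla_\omega\log\phi_{\omega_k}(b_k\mid s_k),\\
\mu_{k+1}&=\Pi_{\Delta_{\mathcal S}}\big(\mu_k+\xi_k(\mathbf 1_{\bar s_k}-\mu_k)\big),\\
\theta_{k+1}&=\theta_k+\alpha_k\big(\mathrm{td}_f-\tau\log\pi_{\theta_k}(a_k\mid s_k)\big)\nabla_\theta\log\pi_{\theta_k}(a_k\mid s_k),\\
v_{l,k+1}&=\Pi_{B_V}\big(v_{l,k}+\beta_k\,\mathrm{td}_l\,\mathbf 1_{s_k}\big),\\
v_{f,k+1}&=\Pi_{B_V}\big(v_{f,k}+\beta_k(\mathrm{td}_f+\tau E(\pi_{\theta_k},s_k))\mathbf 1_{s_k}\big).
\end{aligned}$$

The pseudocode printed in Zeng et al. (2025) differs from this in three places. In each, we follow what their proof uses.

- **Entropy in the actor.** The printed actor has $\tau E(\pi_{\theta_k},s_k)$ in place of $-\tau\log\pi_{\theta_k}(a_k\mid s_k)$. That term does not depend on the action, so it contributes nothing to the mean update. Their gradient formula has the logarithm, and their proof relies on that formula.
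- **Next state.** The printed temporal differences use the state after the restart, which changes the effective discount to $\gamma^2$. The version analyzed in their appendix uses $s_k'$.
- **Projection radius.** The printed radius is $1/(1-\gamma)+\tau\log|\mathcal A|$. Their proof needs the projection box to contain $V_f$, whose entries can be as large as our $B_V$.

Some correction is unavoidable: Appendix E gives a game that satisfies all the assumptions and on which the literal pseudocode fails to converge. The later algorithm of Zeng et al. (2026) also uses the logarithmic term and a radius of our form.

## 4 Convergence Analysis

The following are the six assumptions of Zeng et al. (2025). Unmarked vector norms are Euclidean.

**Assumption 1 (Lipschitz and Smooth Transition and Reward).** As functions of $\mu$, the matrix $P^{\pi,\phi,\mu}$ and its derivative are $L_P$-Lipschitz for all $\pi,\phi$. The rewards and their derivatives are $L_r$-Lipschitz in $\mu$.

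**Assumption 2 (Lipschitz Best Response).** The maps $\mu^\star$, $\nabla_\phi\mu^\star$, and $\pi^\star$ are $L$-Lipschitz.

**Assumption 3 (Exploration).** There are $\rho_{\min},p_{\min}>0$ with $\rho(s)\ge\rho_{\min}$ and $\pi_{\theta_k}(a\mid s)\ge p_{\min}$ for all $k,s,a$.

**Assumption 4 (Contraction).** There is $\delta\in(0,1)$ such that $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$ is $\delta$-Lipschitz for every $\phi$.

**Assumption 5 (Uniform Geometric Ergodicity).** Every $P^{\pi,\phi,\mu}$ is irreducible and aperiodic. For fixed $C_0\ge1$ and $C_1\in(0,1)$, the rows of its $n$-th power are within total variation distance $C_0C_1^n$ of $\nu^{\pi,\phi,\mu}$.

**Assumption 6 (Gradient Alignment).** Let $p(\omega)=\nabla_\omega J_l(\phi_\omega,\mu)|_{\mu=\mu^\star(\phi_\omega)}$. There are $\eta_1,\eta_2>0$ such that, for every $\omega$,
$$\eta_1\langle\nabla_\omega\Phi(\phi_\omega),p(\omega)\rangle\ge\|\nabla_\omega\Phi(\phi_\omega)\|^2,\qquad \eta_2\langle\nabla_\omega\Phi(\phi_\omega),p(\omega)\rangle\ge\|p(\omega)\|^2.$$

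Assumption 6 is missing from the list of hypotheses in their Theorem 1. It is nevertheless their declared key assumption, and it appears in their Theorem 2, the version that they prove.

### 4.1 Algorithm Complexity

We measure convergence by the same residuals as Zeng et al. (2025):
$$\begin{gathered}
\varepsilon_k^\phi=\|\nabla_\omega\Phi(\phi_{\omega_k})\|^2,\qquad \varepsilon_k^\mu=\|\mu_k-\mu^\star(\phi_{\omega_k})\|^2,\\
\varepsilon_k^\pi=\max_\pi J_f(\pi,\phi_{\omega_k},\mu_k)-J_f(\pi_{\theta_k},\phi_{\omega_k},\mu_k),\\
\varepsilon_k^V=\|v_{l,k}-V_l^{\phi_{\omega_k},\mu_k}\|^2+\|v_{f,k}-V_f^{\pi_{\theta_k},\phi_{\omega_k},\mu_k}\|^2.
\end{gathered}$$

**Theorem 1.** *Under Assumptions 1–6, there are $\lambda\in(0,1]$ and $C<\infty$ with the following property. Run Algorithm 1 with*
$$(\zeta_k,\xi_k,\alpha_k,\beta_k)=\frac{(c_\zeta,c_\xi,c_\alpha,c_\beta)}{\sqrt{k+1}},$$
*where the four constants lie in $(0,1]$ and satisfy*
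$$\max\{c_\zeta/c_\xi,\;c_\xi/c_\alpha,\;c_\alpha/c_\beta\}\le\lambda.\tag{2}$$
*Then, for every $k\ge1$,*
$$\frac1k\sum_{t<k}\mathbb E\big[c_\zeta\varepsilon_t^\phi+c_\xi\varepsilon_t^\mu+c_\alpha\varepsilon_t^\pi+c_\beta\varepsilon_t^V\big]\le\frac C{\sqrt k}.$$
*In particular,*
$$\min_{t<k}\mathbb E[\varepsilon_t^\phi]\le\frac{C}{c_\zeta\sqrt k}.$$

Both $C$ and $1/\lambda$ are bounded by polynomials in the *problem parameters*
$$|\mathcal S|,\,|\mathcal A|,\,|\mathcal B|,\,L_P,\,L_r,\,L,\,C_0,\,\eta_1,\,\eta_2,\,\tau,\,\tfrac1\tau,\,\tfrac1{\rho_{\min}},\,\tfrac1{p_{\min}},\,\tfrac1{1-\gamma},\,\tfrac1{1-\delta},\,\tfrac1{1-C_1}.$$

**Remark 1.** Starting the critics in $[0,B_V]^{\mathcal S}$ costs no generality for the leader's rate. Otherwise the first projection puts them there, and the proof applies from $t=1$. The remaining term $\varepsilon_0^\phi$ is bounded by Lemma 1.

**Remark 2.** The usual factor $\log k$ comes from weighting the residuals by the step sizes. Our Lyapunov function is bounded, so we can divide by the step size before summing, and the factor does not arise.

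## 5 Conclusion & Discussions

The convergence of AC-SMFG follows from a triangular structure in its mean dynamics. Each variable has to be examined only with the earlier variables frozen and the later ones at their targets. There, descent comes from gradient alignment, mean field contraction, Bellman contraction, and the stability of temporal difference learning, respectively. The limitations of the original theorem remain: the game is regularized, the guarantee is stationarity, and the bound $p_{\min}$ is a hypothesis on the iterates.

# Appendix

## A Notations and Frequently Used Inequalities

The letter $K$ denotes a constant bounded by a polynomial in the problem parameters. It may change from line to line, but never depends on $k$ or the step sizes. The notation $O(\cdot)$ hides such a constant.

**One recursion.** Let
$$x=(x_1,x_2,x_3,x_4)=(\omega,\mu,\theta,v),\qquad v=(v_l,v_f),\qquad y=(\omega,\mu).$$
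The point $x$ ranges over the convex set $\mathcal X$ on which $\omega,\theta$ are free, $\mu\in\Delta_{\mathcal S}$, and $v$ has entries in $[0,B_V]$. We write $\nabla_i$ for the gradient in block $i$, taking derivatives in $\mu$ along the simplex. Put
$$(c_1,c_2,c_3,c_4)=(c_\zeta,c_\xi,c_\alpha,c_\beta),\qquad h_k=(k+1)^{-1/2}.$$

Since $\xi_k,\beta_k\le1$ and $1+\tau\log|\mathcal A|+\gamma B_V=B_V$, the mean field and critic updates are convex combinations of feasible points. The projections are therefore inactive, and the joint iterate $X_k\in\mathcal X$ satisfies
$$X_{k+1,i}=X_{k,i}+h_kc_i\,g_{k,i},\qquad i=1,\dots,4,\tag{3}$$
where $g_k$ collects the update directions of Algorithm 1. Assumption 3 gives $\|g_k\|\le K$.

Let $z_k=(s_k,\bar s_k)$, and let $\mathbb E_k$ condition on the history up to $(X_k,z_k)$. Then $\mathbb E_k[g_k]=G(X_k,z_k)$ for a fixed function $G$. The conditional law of $z_{k+1}$ is $Q_{X_k}(z_k,\cdot)$, where
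$$Q_x=\big(\gamma P+(1-\gamma)\mathbf 1\rho^\top\big)\otimes P,\qquad P=P^{\pi_\theta,\phi_\omega,\mu},$$
and $\mathbf 1$ is the all-ones vector. By (1), $Q_x$ has stationary distribution $m_x=d\otimes\nu$. Define the mean update and the fundamental matrix by
$$\bar g(x)=\sum_zm_x(z)G(x,z),\qquad Z_x=(I-Q_x+\mathbf 1m_x^\top)^{-1}.$$

**Mean updates.** We write $\Phi(\omega)$ and $\mu^\star(\omega)$ for $\Phi(\phi_\omega)$ and $\mu^\star(\phi_\omega)$, and abbreviate
$$V(y,\theta)=(V_l^{\phi_\omega,\mu},V_f^{\pi_\theta,\phi_\omega,\mu}),\qquad J(y,\theta)=J_f(\pi_\theta,\phi_\omega,\mu).$$
Each value function solves $V=r+\gamma PV$, where $r$ is the expected one-step reward, including $\tau E$ for the follower. With $D=\operatorname{diag}(d)$, and with the matrices acting on each critic separately, this gives
$$\bar g_2=\nu-\mu,\qquad \bar g_4=-D(I-\gamma P)(v-V).\tag{4}$$

Differentiating the same equation in a policy parameter gives
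$$(1-\gamma)\,\partial(\rho^\top V)=d^\top\big(\partial r+\gamma(\partial P)V\big).$$
Substitute $\partial\phi=\phi\,\partial\log\phi$, $\partial\pi=\pi\,\partial\log\pi$, and $\partial E=-\sum_a(\partial\pi)\log\pi$. The scores have mean zero, so subtracting the baseline $V(s)$ changes nothing. We obtain the policy gradient identities (Sutton et al., 1999):
$$\bar g_1=(1-\gamma)\nabla_\omega J_l(\phi_\omega,\mu),\qquad \bar g_3=(1-\gamma)\nabla_\theta J(y,\theta)\qquad\text{whenever }v=V(y,\theta).\tag{5}$$

**Bellman optimality.** For fixed $y$ and $w\in\mathbb R^{\mathcal S}$, let
$$q_w(s,a)=\sum_b\phi_\omega(b\mid s)\Big(r_f(s,a,b,\mu)+\gamma\sum_{s'}\mathcal P^\mu(s'\mid s,a,b)w(s')\Big),$$
$$(Tw)(s)=\tau\log\sum_a\exp\big(q_w(s,a)/\tau\big).$$
We use the following facts (Geist et al., 2019, Proposition 2 and Theorem 1). The operator $T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $V^\star$ is the entrywise maximum of $V_f^{\pi,\phi_\omega,\mu}$ over $\pi$. The unique optimal policy satisfies
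$$\theta^\star(y)(s,a):=\log\pi^\star(\phi_\omega,\mu)(a\mid s)=\frac{q_{V^\star}(s,a)-V^\star(s)}{\tau}.\tag{6}$$
Put $J^\star(y)=J(y,\theta^\star(y))$. By optimality, $\nabla_\theta J(y,\theta^\star(y))=0$.

Call a map on $\mathcal X$ *regular* if it is bounded and has a bounded Lipschitz derivative, with all three constants at most $K$. The next two lemmas are proved in Appendix D.

**Lemma 1.** *The maps $V$, $J$, $\mu^\star$, and $\Phi$ are regular. The maps $G(x,z)$, $\bar g(x)$, and $Z_x$ are bounded by $K$ and $K$-Lipschitz in $x$.*

**Lemma 2.** *The map $\theta^\star$ is $K$-Lipschitz, and $J^\star$ is regular with $\nabla J^\star(y)=\nabla_yJ(y,\theta)|_{\theta=\theta^\star(y)}$. If $\pi_\theta\ge p_{\min}$ entrywise, then*
$$\|\log\pi_\theta-\theta^\star(y)\|\le K\|\nabla_\theta J(y,\theta)\|.\tag{7}$$

Inequality (7) quantifies the principle of Nachum et al. (2017) that a policy consistent with its own value function is optimal. It replaces the Polyak–Łojasiewicz inequality of Mei et al. (2020) and the quadratic growth bound, both of which the original proof imports.

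## B Proof of Main Results

Assign an error $e_i$ and a potential $W_i$ to each block.

| $i$ | Block | Error $e_i(x)$ | Potential $W_i(x)$ |
|---|---|---|---|
| 1 | leader | $\lVert\nabla\Phi(\omega)\rVert$ | $-\Phi(\omega)$ |
| 2 | mean field | $\lVert\mu-\mu^\star(\omega)\rVert$ | $e_2^2/2$ |
| 3 | follower | $\lVert\log\pi_\theta-\theta^\star(y)\rVert$ | $J^\star(y)-J(y,\theta)$ |
| 4 | critics | $\lVert v-V(y,\theta)\rVert$ | $e_4^2/2$ |

The potential $W_i$ depends only on blocks $1,\dots,i$. By Lemmas 1 and 2, the sum $W=\sum_iW_i$ is regular. Its derivative along the mean dynamics is
$$\dot W(x)=\sum_ic_i\langle\nabla_iW(x),\bar g_i(x)\rangle.$$
The theorem follows from two propositions, proved in Appendix C.

**Proposition 1 (Deterministic Descent).** *There are $\kappa,\lambda\in[1/K,1]$ such that, under (2), every $x\in\mathcal X$ with $\pi_\theta\ge p_{\min}$ satisfies*
$$\dot W(x)\le-\frac\kappa4\sum_ic_ie_i(x)^2.$$

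**Proposition 2 (Averaging).** *For all $c_1,\dots,c_4\in(0,1]$ and $k\ge1$,*
$$-\sum_{t<k}\mathbb E[\dot W(X_t)]\le K\sqrt k.$$

### B.1 Proof of Theorem 1

By Assumption 3, Proposition 1 applies at every iterate. Together with Proposition 2, it gives
$$\sum_{t<k}\sum_ic_i\,\mathbb E[e_i(X_t)^2]\le K\sqrt k.$$
At $X_t$ we have $\varepsilon_t^\phi=e_1^2$, $\varepsilon_t^\mu=e_2^2$, and $\varepsilon_t^V=e_4^2$. Since $J$ is regular and $\nabla_\theta J$ vanishes at $\theta^\star(y)$, we also have
$$\varepsilon_t^\pi=J(y,\theta^\star(y))-J(y,\log\pi_\theta)\le Ke_3^2.$$
Dividing by $k$ completes the proof. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Adding a constant to a row of $\theta$ changes none of the quantities involved, so assume $\theta=\log\pi_\theta$. Then $e_2,e_3,e_4$ are the distances from blocks $2,3,4$ to their *targets* $\mu^\star(\omega)$, $\theta^\star(y)$, $V(y,\theta)$. Each target is a Lipschitz function of the earlier blocks.

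Let $x^{[i]}\in\mathcal X$ be obtained from $x$ by resetting blocks $i+1,\dots,4$ to their targets, one after another in that order. Thus $x^{[4]}=x$. Define the ideal update and the combined later error by
$$u_i=\bar g_i(x^{[i]}),\qquad R_i=\Big(\sum_{j>i}e_j^2\Big)^{1/2}.$$
For $j\ge2$, the points $x^{[j-1]}$ and $x^{[j]}$ agree before block $j$ and are at distance $e_j$ in block $j$. Their later blocks are given by the same Lipschitz function of the first $j$ blocks. Hence $\|x^{[j]}-x^{[j-1]}\|\le Ke_j$. Since $\bar g$ is Lipschitz,
$$\bar g_i(x)=u_i+O(R_i).\tag{8}$$

We claim that, for some $\kappa\in[1/K,1]$ and every $i$,
$$\|\nabla W_i(x)\|+\|u_i\|\le Ke_i,\qquad \langle\nabla_iW_i(x),u_i\rangle\le-\kappa e_i^2.\tag{9}$$
Here $\nabla W_i$ is the gradient in all blocks.

*Leader.* We have $\nabla_1W_1=-\nabla\Phi$, and $u_1=(1-\gamma)p(\omega)$ by (5). The first part of Assumption 6 bounds the inner product by $-(1-\gamma)e_1^2/\eta_1$. The second part and Cauchy–Schwarz give $\|p(\omega)\|\le\eta_2e_1$.

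*Mean field.* We have $\nabla_2W_2=\mu-\mu^\star$, and $\|\nabla W_2\|\le Ke_2$ because $\mu^\star$ is Lipschitz. By (4) and Assumption 4,
$$\|u_2+(\mu-\mu^\star)\|=\|\nu^{\pi^\star(\phi_\omega,\mu),\phi_\omega,\mu}-\mu^\star\|\le\delta e_2.$$
So $\|u_2\|\le2e_2$, and the inner product is at most $-(1-\delta)e_2^2$.

*Follower.* By Lemma 2 and the optimality of $\theta^\star(y)$,
$$\nabla W_3=(\nabla J)(y,\theta^\star(y))-(\nabla J)(y,\theta),$$
which has norm at most $Ke_3$. By (5), $u_3=(1-\gamma)\nabla_\theta J=-(1-\gamma)\nabla_3W_3$, so $\|u_3\|\le Ke_3$ too. The inner product equals $-(1-\gamma)\|\nabla_\theta J\|^2$, which is at most $-e_3^2/K$ by (7).

*Critics.* We have $\nabla_4W_4=v-V$. The norm bounds follow from (4) and the Lipschitz continuity of $V$. For the inner product we adapt the argument of Tsitsiklis and Van Roy (1997). Equation (1) gives $\gamma d^\top P\le d^\top$ and $d\ge(1-\gamma)\rho_{\min}$ entrywise. Thus, for any $w\in\mathbb R^{\mathcal S}$,
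$$\gamma w^\top DPw\le\frac\gamma2\sum_{s,s'}d(s)P(s'\mid s)\big(w(s)^2+w(s')^2\big)\le\frac{1+\gamma}2w^\top Dw.$$
By (4), the inner product is at most $-\frac12(1-\gamma)^2\rho_{\min}e_4^2$. This proves (9).

The potentials $W_j$ with $j<i$ do not depend on block $i$, so (9) gives $\nabla_iW=\nabla_iW_i+O(R_i)$. Combining this with (8), (9), and Young's inequality,
$$\langle\nabla_iW,\bar g_i\rangle\le-\kappa e_i^2+K(e_iR_i+R_i^2)\le-\frac\kappa2e_i^2+M\sum_{j>i}e_j^2$$
for a constant $M\in[1,K]$. Multiply by $c_i$ and sum:
$$\dot W\le-\sum_j\Big(\frac\kappa2c_j-M\sum_{i<j}c_i\Big)e_j^2.$$
Take $\lambda=\kappa/(12M)$. Then (2) gives $M\sum_{i<j}c_i\le3M\lambda c_j=\kappa c_j/4$, and the proposition follows. ∎

### C.2 Proof of Proposition 2

Define a vector $f_x$ indexed by $z$, and a corrector $\psi_x$, by
$$f_x(z)=\sum_ic_i\langle\nabla_iW(x),G_i(x,z)\rangle,\qquad \psi_x=Z_xf_x.$$
By Lemma 1 and the regularity of $W$, the corrector is bounded by $K$ and $K$-Lipschitz in $x$. Multiplying $(I-Q_x+\mathbf 1m_x^\top)\psi_x=f_x$ by $m_x^\top$ shows that $m_x^\top\psi_x=m_x^\top f_x=\dot W(x)$. Therefore $\psi_x$ solves the Poisson equation
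$$f_x+Q_x\psi_x=\psi_x+\dot W(x)\mathbf 1.\tag{10}$$

Let $U_t=W(X_t)+h_t\psi_{X_t}(z_t)$. We have $\|X_{t+1}-X_t\|\le Kh_t$ by (3), and $0\le h_t-h_{t+1}\le h_t^2$. Hence, on every sample path,
$$U_{t+1}\le W(X_t)+\langle\nabla W(X_t),X_{t+1}-X_t\rangle+h_t\psi_{X_t}(z_{t+1})+Kh_t^2.$$
Take conditional expectations and use (10):
$$\begin{aligned}\mathbb E_t[U_{t+1}]&\le W(X_t)+h_t\big(f_{X_t}+Q_{X_t}\psi_{X_t}\big)(z_t)+Kh_t^2\\&=U_t+h_t\dot W(X_t)+Kh_t^2.\end{aligned}$$

After adding a constant to $W$, we may assume $0\le U_t\le K$. Divide by $h_t$ and sum. Since $1/h_t$ is increasing, summation by parts yields
$$-\sum_{t<k}\mathbb E[\dot W(X_t)]\le\sum_{t<k}\frac{\mathbb E[U_t]-\mathbb E[U_{t+1}]}{h_t}+K\sum_{t<k}h_t\le\frac K{h_{k-1}}+2K\sqrt k=3K\sqrt k.\qquad∎$$

If each $z_t$ is instead drawn afresh from $m_{X_t}$, as in the variant analyzed by Zeng et al. (2025), the same proof works with $U_t=W(X_t)$, conditioning before $z_t$ is drawn.

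## D Proof of Lemmas

### D.1 Proof of Lemma 1

Sums and products of regular maps are regular. For a softmax policy, $\nabla\log\pi$ is affine in $\pi$, and
$$\nabla\pi=\pi\nabla\log\pi,\qquad\nabla(\pi\log\pi)=(\pi+\pi\log\pi)\nabla\log\pi.$$
The first two derivatives of $\pi$ and $\pi\log\pi$ are thus polynomials in these same bounded quantities. Hence $\pi_\theta$, $\pi_\theta\log\pi_\theta$, and likewise $\phi_\omega$ are regular. Assumption 1, applied to deterministic policies, shows that $\mathcal P^\mu(s'\mid s,a,b)$ is regular, as are the rewards.

The matrices $P$ and $Q_x$, the expected rewards $r$, and the function $G$ are polynomials in these maps and in $\mu,v$. They are therefore regular. The matrix $N=(I-\gamma P)^{-1}$ has $\|N\|_\infty\le1/(1-\gamma)$ and $\partial N=\gamma N(\partial P)N$, so it is regular too. It follows that $V=Nr$, $J$, and $J_l$ are regular. Assumption 2 and the chain rule give the same for $\mu^\star$ and $\Phi$.

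The first factor of $Q_x$ contracts total variation by $\gamma$, and the second obeys Assumption 5. So the rows of $Q_x^n$ are within total variation distance $\gamma^n+C_0C_1^n$ of $m_x$. Consequently
$$Z_x=I+\sum_{n\ge1}(Q_x^n-\mathbf 1m_x^\top)$$
exists and is bounded by $K$. We now use the identities
$$(m_{x'}-m_x)^\top=m_{x'}^\top(Q_{x'}-Q_x)Z_x,\qquad Z_{x'}-Z_x=Z_{x'}(Z_x^{-1}-Z_{x'}^{-1})Z_x.$$
The first, due to Schweitzer (1968), is checked by multiplying on the right by $Z_x^{-1}$. It shows that $m_x$ is Lipschitz, and hence so is $\bar g$. The second then shows that $Z_x$ is Lipschitz. ∎

### D.2 Proof of Lemma 2

Each entry of $V^\star$ is a supremum over $\theta$ of functions that are bounded by $B_V$ and $K$-Lipschitz in $y$. So $V^\star$ is bounded and $K$-Lipschitz, and by (6) so is $\theta^\star$.

For the gradient formula we use the envelope argument (Danskin, 1967). Optimality gives
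$$J(y',\theta^\star(y))-J(y,\theta^\star(y))\le J^\star(y')-J^\star(y)\le J(y',\theta^\star(y'))-J(y,\theta^\star(y')).$$
Since $J$ is regular and $\theta^\star$ is Lipschitz, both outer expressions equal
$$\langle(\nabla_yJ)(y,\theta^\star(y)),y'-y\rangle+O(\|y'-y\|^2).$$
This identifies $\nabla J^\star$ and shows that it is bounded and Lipschitz.

To prove (7), write $\pi=\pi_\theta$ and $V_f=V_f^{\pi,\phi_\omega,\mu}$, and define the advantage
$$A(s,a)=q_{V_f}(s,a)-V_f(s)-\tau\log\pi(a\mid s).$$
The Bellman equation for $V_f$ says that $\sum_a\pi(a\mid s)A(s,a)=0$. Therefore (5) reads
$$(1-\gamma)\frac{\partial J}{\partial\theta(s,a)}=d(s)\pi(a\mid s)A(s,a),$$
and so $\|A\|_\infty\le\|\nabla_\theta J\|/(\rho_{\min}p_{\min})$. Next,
$$(TV_f-V_f)(s)=\tau\log\sum_a\pi(a\mid s)\exp\big(A(s,a)/\tau\big)$$
has absolute value at most $\|A\|_\infty$. As $T$ is a $\gamma$-contraction, $\|V^\star-V_f\|_\infty\le\|A\|_\infty/(1-\gamma)$. Finally, (6) gives
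$$\tau(\theta^\star-\log\pi)=A+(q_{V^\star}-q_{V_f})-(V^\star-V_f).$$
Combining these facts,
$$\tau\|\theta^\star-\log\pi\|_\infty\le\|A\|_\infty+(1+\gamma)\|V^\star-V_f\|_\infty\le\frac{2\|\nabla_\theta J\|}{(1-\gamma)\rho_{\min}p_{\min}}.\qquad∎$$

## E Details on the Printed Pseudocode

This section is not used in the proof of Theorem 1. It shows that the pseudocode printed in Zeng et al. (2025), read literally, can fail for every choice of positive step size constants.

**Example 1.** Let the leader be stateless, and take $\mathcal S=\mathcal A=\mathcal B=\{0,1\}$, $\tau=1$, and $\rho(1)=1/4$. The next state equals the follower's action with probability $7/8$. The rewards are
$$r_f=0,\qquad r_l(b,\mu)=b\,\max\{\mu(1)-1/3,\,0\}^2.$$
Initialize $\pi_{\theta_0}(1\mid s)=1/6$ in both states, $\mu_0(1)=0$, $v_{l,0}=0$, and $v_{f,0}\equiv E(\pi_{\theta_0},0)/(1-\gamma)$.

The best response is always uniform, so $\mu^\star\equiv(1/2,1/2)$. Assumptions 1, 2, 4, and 5 hold, and Assumption 6 holds with $\eta_1=\eta_2=1$. The objective is $\Phi(\phi)=\phi(1)/(36(1-\gamma))$, so $\varepsilon_0^\phi>0$.

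In the printed pseudocode, both of the follower's updates are multiples of $\mathrm{td}_f+\tau E(\pi_{\theta_k},s_k)$, which is identically zero here. Thus $\theta_k=\theta_0$ for all $k$, and Assumption 3 holds. The samples $\bar s_k$ are then independent Bernoulli variables with mean $1/4$.

Choose $n$ so large that $\xi_j\le1$ and $\xi_j(1-\xi_{j+1})\le\xi_{j+1}$ for all $j\ge n$, and that $\sum_{j\ge n}\exp(-1/(72\xi_j))<1$. Condition on the event $\bar s_0=\dots=\bar s_{n-1}=0$, which has positive probability. Then $\mu_j(1)=0$ for $j\le n$, and for $k\ge n$,
$$\mu_{k+1}(1)=\sum_{j=n}^kw_j\bar s_j,\qquad w_j=\xi_j\prod_{i=j+1}^k(1-\xi_i)\le\xi_k,\qquad\sum_jw_j\le1.$$
By Hoeffding's inequality, this sum exceeds $1/3$ with probability at most $\exp(-1/(72\xi_k))$.

A union bound now shows that, with some probability $p_0>0$, we have $\mu_k(1)\le1/3$ for all $k$. On that event the leader's rewards and critic stay zero, so $\omega_k=\omega_0$ forever. Hence $\mathbb E[\varepsilon_k^\phi]\ge p_0\,\varepsilon_0^\phi>0$ for every $k$.
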